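\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vb}{{\mathbf b}}
\newcommand{\vr}{{\mathbf r}}
\newcommand{\vw}{{\mathbf w}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\vI}{{\mathbf I}}
\newcommand{\vX}{{\mathbf X}}
\newcommand{\vxi}{{\boldsymbol \xi}}
\newcommand{\vlam}{{\boldsymbol \lambda}}

\title{A Short Proof of Uniqueness and FDR Control for the\\
Dantzig Selector with the Ordered $\ell_1$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of a theorem of Lee,
Brzyski and Bogdan: under an orthogonal design, the ordered Dantzig
selector with Benjamini--Hochberg weights has a unique solution, whose
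false discovery rate is at most $qp_0/p$. We start from the feasible point
nearest to the origin and show that, on each of its level sets, no feasible
point has smaller $\ell_1$-norm. Optimality, uniqueness and the error bound
each follow in a few lines. The proof uses no result about SLOPE, and gives
the FDR bound for SLOPE as a by-product.
\end{abstract}

\section{INTRODUCTION}

The Dantzig selector \citep{CanT07} estimates $\vw^*\in\R^p$ in the linear
model $\vy=\vX\vw^*+\vxi$ by minimizing the $\ell_1$-norm under an
$\ell_\infty$-bound on the correlations between predictors and residuals.
Any norm and its dual can take the place of this pair \citep{ChaC14}. Given
weights $\lambda_1\ge\dots\ge\lambda_p\ge0$ with $\lambda_1>0$,
\citet{LeeB16} defined the ordered Dantzig selector
\begin{equation}\label{eq:ods}
\text{(ODS)}\qquad
\min_{\vw\in\R^p}\; J_\vlam(\vw):=\sum_{k=1}^p\lambda_k|w|_{(k)}
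\quad\text{s.t.}\quad J^D_\vlam\big(\vX^T(\vy-\vX\vw)\big)\le1 .
\end{equation}
Here $|w|_{(1)}\ge\dots\ge|w|_{(p)}$ are the sorted magnitudes of $\vw$, and
$J^D_\vlam$ is the norm dual to $J_\vlam$. The first two theorems of their
paper adapt a known convergence analysis to a solver for such problems. Our
subject is its main theoretical result, Theorem~3: if $\vX^T\vX=\vI_p$ and
the weights are the critical values of \citet{BenH95}, then \eqref{eq:ods}
has exactly one solution, and selecting its support controls the false
discovery rate (FDR).

The original proof identifies the ODS with SLOPE, the least-squares
estimator penalized by $J_\vlam$. It reduces \eqref{eq:ods} to a linear
program, perturbs this to a quadratic program, follows the latter through
the passes of an averaging algorithm, and verifies a KKT system. This takes
nine propositions, three lemmas and a corollary. It also imports an exact
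penalty theorem \citep{BecC11}, the correctness of the averaging algorithm,
and the FDR theorem for SLOPE \citep{BogB15}, which supplies the whole
probabilistic part.

In this paper, we prove the full theorem, probabilistic part included, with
two short lemmas. The only fact we need from optimization is that a
nonempty closed convex set $K\subset\R^p$ has a unique point $\vb$ of least
Euclidean norm, and that
\begin{equation}\label{eq:proj}
\|\vb\|^2\le\langle\vb,\vw\rangle\qquad\text{for all }\vw\in K .
\end{equation}

For $A\subseteq\{1,\dots,p\}$ we write $|A|$ for its size and
$\|\vx_A\|_1:=\sum_{i\in A}|x_i|$. We put
$\Lambda_k:=\lambda_1+\dots+\lambda_k$, with $\Lambda_0:=0$ and
$\lambda_{p+1}:=0$.

\section{SET-FUNCTION FORMULATION}

\subsection{Ordered $\ell_1$-Norm and Level Sets}

For $t\ge0$ let $A_t(\vx):=\{i:|x_i|>t\}$. For all $\vr,\vx\in\R^p$,
\begin{equation}\label{eq:layer}
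\sum_{i=1}^p|r_i||x_i|=\int_0^\infty\|\vr_{A_t(\vx)}\|_1\,dt,
\qquad
J_\vlam(\vx)=\int_0^\infty\Lambda_{|A_t(\vx)|}\,dt,
\end{equation}
because $|r_i|$ is a term of the first integrand exactly when $t<|x_i|$, and
$\lambda_k$ is a term of the second exactly when $t<|x|_{(k)}$. The unit
ball of $J^D_\vlam$ has the familiar description
\[
C=\big\{\vr\in\R^p:\ \|\vr_A\|_1\le\Lambda_{|A|}\text{ for all }A\big\}.
\]
Indeed, by \eqref{eq:layer} these inequalities imply
$\langle\vr,\vx\rangle\le J_\vlam(\vx)$ for all $\vx$, and the converse
follows by testing with $\vx\in\{-1,0,1\}^p$.

\subsection{Reformulation}

From now on $\vX^T\vX=\vI_p$. With $\vz:=\vX^T\vy$, the feasible set of
\eqref{eq:ods} is the nonempty compact convex set $K:=\vz-C$. Define
\[
F(A):=\|\vz_A\|_1-\Lambda_{|A|}.
\]
The triangle inequality gives
\begin{equation}\label{eq:lower}
F(A)\le\|\vw_A\|_1\qquad\text{for all }\vw\in K\text{ and all }A .
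\end{equation}
Let $\vb$ be the point of $K$ of least Euclidean norm, and write
$A_t:=A_t(\vb)$. This point attains the bound \eqref{eq:lower} on each of
its own level sets.

\begin{lemma}\label{lem:tight}
For every $t\ge0$, we have $\|\vb_{A_t}\|_1=F(A_t)$.
\end{lemma}
\begin{proof}
Arrange $\lambda_1,\dots,\lambda_p$ in the order of the magnitudes of $\vb$
and give them the signs of $\vb$, resolving ties and zeros arbitrarily. This
produces $\vr\in C$ with $\langle\vb,\vr\rangle=J_\vlam(\vb)$. Taking
$\vw=\vz-\vr$ in \eqref{eq:proj}, we get
\[
\sum_{i=1}^p|b_i|^2\le\sum_{i=1}^p|z_i||b_i|-J_\vlam(\vb).
\]
By \eqref{eq:layer}, this says that
$\int_0^\infty\big(\|\vb_{A_t}\|_1-F(A_t)\big)\,dt\le0$. The integrand is a
right-continuous step function, and it is nonnegative by \eqref{eq:lower}.
So it vanishes for every $t\ge0$.
\end{proof}

\subsection{Related Works}

We know of no proof of the ODS theorem other than that of \citet{LeeB16},
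but our ingredients have close precedents. The set function $-F$ is
submodular, and Lemma~\ref{lem:tight} is an instance of the link between
minimum-norm points and submodular minimization that goes back to
\citet{Fuj80}. \citet[Section~4.3 and Proposition~3]{Bac10} developed this
link for a class of norms containing $J_\vlam$, and noted that it determines
the support of the proximal point. The partial-sum inequality in the proof
of Lemma~\ref{lem:unique} says that $\vb$ is a least element for weak
majorization. Such elements were studied for generalized polymatroids by
\citet{Tam95}; see \citet{Sch25} for bisubmodular polyhedra. We prove the
cases we need directly, without this theory.

For SLOPE, the FDR bound is due to \citet{BogB13,BogB15}. Descriptions of
the selected variables through sorted partial sums appear there and in
\citet[Theorems~3.1 and~3.2]{KosB20}; see also \citet{DupT22} for an
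explicit proximal formula and its use in testing. Our last step follows the
leave-one-out scheme of \citet[Lemma~3.2]{BogB13}, which compares SLOPE with
a second instance having one observation and the first weight removed. Our
variable $R_i$ is one more than the number of rejections in that instance.
Expressed through $F$, the comparison becomes the remark that a maximizer
remains a maximizer under a constraint it already satisfies. The inequality
$|z_i|>\lambda_R$ for selected variables is a self-consistency condition in
the sense of \citet{BlaR08}.

Our contribution is thus the short route, in which both halves of the
theorem are read off from \eqref{eq:lower} and Lemma~\ref{lem:tight}.

\section{SOLUTION OF THE ORDERED DANTZIG SELECTOR}

\begin{lemma}\label{lem:unique}
If $\lambda_1>\dots>\lambda_p>0$, then $\vb$ is the unique solution of
\eqref{eq:ods}.
\end{lemma}
\begin{proof}
Write $s_k(\vx):=|x|_{(1)}+\dots+|x|_{(k)}$. Fix $\vw\in K$ and
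$k\in\{1,\dots,p\}$, and put $t=|w|_{(k)}$. Then
\[
s_k(\vb)-kt\;\le\;\sum_{i\in A_t}(|b_i|-t)
\;\le\;\sum_{i\in A_t}(|w_i|-t)\;\le\;s_k(\vw)-kt .
\]
The first inequality holds because $A_t$ collects exactly the positive terms
$|b_i|-t$. The second is Lemma~\ref{lem:tight} combined with
\eqref{eq:lower}. The third holds because $s_k(\vw)-kt$ is the sum of all
positive terms $|w_i|-t$. Hence $s_k(\vb)\le s_k(\vw)$ for all $k$, and
summation by parts gives
\begin{equation}\label{eq:abel}
J_\vlam(\vw)-J_\vlam(\vb)
=\sum_{k=1}^p(\lambda_k-\lambda_{k+1})\big(s_k(\vw)-s_k(\vb)\big)\ge0 .
\end{equation}
So $\vb$ is a solution. Every coefficient $\lambda_k-\lambda_{k+1}$ is
positive, so equality forces $s_k(\vw)=s_k(\vb)$ for all $k$. Then $\vw$ and
$\vb$ have the same sorted magnitudes, hence the same Euclidean norm, and
$\vw=\vb$ by the choice of $\vb$.
\end{proof}

\section{FALSE DISCOVERY RATE CONTROL}

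For an estimate $\hat\vw$, let $R:=|\{i:\hat w_i\ne0\}|$ count the selected
variables, and let $V:=|\{i:\hat w_i\ne0,\ w_i^*=0\}|$ count those selected
in error. Let $p_0:=|\{i:w_i^*=0\}|$, and let $\Phi$ be the standard normal
distribution function.

\begin{theorem}[{\citealp[Theorem~3]{LeeB16}}]\label{thm:ods}
Let $\vy=\vX\vw^*+\vxi$, where $\vX\in\R^{n\times p}$ satisfies
$\vX^T\vX=\vI_p$ and $\vxi\sim\mathcal N(0,\sigma^2\vI_n)$ with $\sigma>0$.
For a level $q\in(0,1)$, take
\[
\lambda_k=\sigma\,\Phi^{-1}\Big(1-\frac{kq}{2p}\Big),\qquad k=1,\dots,p .
\]
Then \eqref{eq:ods} has exactly one solution $\hat\vw$ for every $\vy$, and
\[
\mathrm{FDR}=\mathbb E\bigg[\frac{V}{\max\{R,1\}}\bigg]
\le q\,\frac{p_0}{p}\le q .
\]
\end{theorem}
\begin{proof}
The weights are positive and strictly decreasing, so by
Lemma~\ref{lem:unique} the unique solution is $\hat\vw=\vb$. Its support is
$S:=A_0$. By \eqref{eq:lower} and Lemma~\ref{lem:tight}, every set $A$
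satisfies
\[
F(A)\le\|\vb_A\|_1\le\|\vb_S\|_1=F(S),
\]
and the second inequality is strict unless $A\supseteq S$. Thus \emph{$S$
maximizes $F$ and is contained in every maximizer}.

Fix $i$. Maximize $F$ over the sets that contain $i$, and let
$R_i\in\{1,\dots,p\}$ be the least size of a maximizer. All the values being
compared share the summand $|z_i|$, so $R_i$ is a function of
$(z_j)_{j\ne i}$ alone. If $i\in S$, the property of $S$ just proved gives
$R_i=|S|=R$, and also $|z_i|-\lambda_R=F(S)-F(S\setminus\{i\})>0$. Therefore
\begin{equation}\label{eq:fdp}
\frac{V}{\max\{R,1\}}
\le\sum_{i:\,w_i^*=0}\frac{\mathbf 1\{|z_i|>\lambda_{R_i}\}}{R_i}.
\end{equation}
Now $\vz\sim\mathcal N(\vw^*,\sigma^2\vI_p)$, so $z_i$ is independent of
$R_i$. If $w_i^*=0$, then $\mathbb P(|z_i|>\lambda_k)=kq/p$ for every $k$.
Conditioning on $R_i$, we see that each of the $p_0$ terms on the right of
\eqref{eq:fdp} has expectation $q/p$.
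\end{proof}

The range $0<q<1$ is the one covered by the original proof, which assumes
$\lambda_p>0$. The Appendix adds the endpoint $q=1$.

The equivalence with SLOPE was not used above, but it follows at once. The
vector $\vz-\vb$ is the Euclidean projection of $\vz$ onto the dual ball
$C$. By Moreau's identity \citep[Theorem~31.5]{Roc70}, $\vb$ therefore
minimizes $\frac12\|\vz-\vw\|^2+J_\vlam(\vw)$. Up to an additive constant,
this is the SLOPE objective under an orthogonal design.

\section{CONCLUSION}

We showed that under an orthogonal design the ODS returns the feasible point
nearest to the origin, and selects the smallest maximizer of
$\|\vz_A\|_1-\Lambda_{|A|}$. These two descriptions give uniqueness and FDR
control for the ODS, and FDR control for SLOPE with it. Normality enters only
in the last step: it is enough that each null $z_i$ be independent of the
vector of the other coordinates and satisfy
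$\mathbb P(|z_i|>\lambda_k)\le kq/p$ for all $k$.

\section*{Appendix}

\subsection*{Theorem~\ref{thm:ods} for $q=1$}

Let $q=1$ and $p\ge2$, so that $\lambda_1>\dots>\lambda_p=0$. (For $p=1$ the
function $J_\vlam$ vanishes and is not a norm.) Only the uniqueness step used
$\lambda_p>0$. If $\vw$ is a solution, \eqref{eq:abel} still gives
$s_k(\vw)=s_k(\vb)$ for $k<p$, so it suffices to show that
$s_p(\vw)\le s_p(\vb)$.

If $|b|_{(p-1)}=|b|_{(p)}$, this follows from
$|w|_{(p)}\le|w|_{(p-1)}=|b|_{(p-1)}=|b|_{(p)}$. Otherwise the level set
$A:=A_t$ with $t=|b|_{(p)}$ omits a single index $j$. For
$\vx\in\{\vw,\vb\}$, Lemma~\ref{lem:tight} gives
\[
\|\vx_A\|_1\le s_{p-1}(\vx)=\|\vb_A\|_1=\|\vz_A\|_1-\Lambda_{p-1}.
\]
Hence $\|(\vz-\vx)_A\|_1\ge\Lambda_{p-1}=\Lambda_p\ge\|\vz-\vx\|_1$, which
forces $x_j=z_j$. Therefore
$s_p(\vw)=\|\vw_A\|_1+|z_j|\le\|\vb_A\|_1+|z_j|=s_p(\vb)$. \qed

\end{document}
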